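# Sharp Limits on the Gain of Event-Driven over Periodic Feedback for Multi-Antenna Beamforming

Claude

*Autonomous unpublished manuscript*

**Abstract**—A receiver can support transmit beamforming by reporting the channel direction periodically, or by reporting it when the beam has become inaccurate. In simulations by Huang, Lau and Kim, the second approach raised throughput net of feedback cost by up to about 0.5 bit/s/Hz, almost regardless of the Doppler frequency and the number of antennas. This paper determines how large the gain can be, for unquantized error-free feedback and $L$ transmit antennas with i.i.d. Rayleigh fading. First, let the channel direction be an isotropic Markov chain that is independent of the channel power, with stochastically monotone beam alignment. The supremum of the gain over all such channels, SNRs and feedback prices is found exactly. It is about 0.61, 0.83 and 0.99 bit/s/Hz for $L=2,3,4$, and it grows as $e^{-1}\log_2L$. Block fading with geometric block lengths approaches it. Second, for Gauss–Markov fading, the gain is proved to be bounded by an absolute constant. Its supremum over correlation coefficients, SNRs and prices converges to an explicit constant, about 0.709 bit/s/Hz, as $L\to\infty$. If the correlation coefficient is bounded away from zero, the gain instead converges to zero.

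## I. Introduction

Feedback of channel state information (CSI) makes transmit beamforming possible, but it uses resources that could carry data. Huang, Lau and Kim [1] charged a fixed price for each report and maximized *net throughput*, the ergodic rate less the average payment. They showed that the best controller reports whenever the alignment between beam and channel falls below a threshold. Periodic feedback is simpler, since its slots can be reserved in advance. We call the difference between the two optimized net throughputs the *control gain*. In the simulations of [1], it peaked near 0.5 bit/s/Hz at two Doppler frequencies a decade apart, and for both three and four antennas. This paper asks whether there is a law behind that half bit: how large can the control gain be, and which fading process makes it largest?

### A. Prior Works

The closest work is [1], from which we take the system, the performance metric and the monotonicity assumption. Its authors extended threshold control to interference channels in [2]. In both papers the comparison with conventional feedback is made by simulation. The feedback period has been optimized for Gauss–Markov fading and quantized CSI in [3], [4], with reporting times that do not depend on the channel realization.

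Event-driven sampling is also studied in control and remote estimation. Åström and Bernhardsson [5] showed that, for a Wiener process, it divides the mean-square error of periodic sampling by three at the same rate. Threshold policies are proved optimal for autoregressive sources in [6], [7]. These works solve the problem for a given source. We are not aware of an earlier sharp bound on the control gain over a class of fading processes. The elementary bound is the whole throughput difference between free feedback and no feedback.

Our proofs adapt three known ideas. The first is that extra updates bring a monotone chain started from its top state closer to equilibrium, due to Peres and Winkler [8] (see also [9]). The second is the submultiplicativity of separation distance [10]. The third is the comparison of aging lifetimes with exponential ones in reliability theory [11]. The forms needed here are proved in the Appendix.

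### B. Contributions and Organization

Feedback is unquantized and error-free throughout, and the transmitter keeps the last reported beam.

The first result concerns the model of [1], in which channel shape and power evolve independently and the alignment is a monotone Markov chain. We compare an arbitrary causal controller with periodic feedback of the same rate, at all alignment levels simultaneously (Proposition 1). This gives the exact supremum of the control gain for every $L$ (Theorem 1). For large $L$, the supremum is a fraction $1/e$ of the high-SNR value of free feedback. Hence no bound independent of $L$ holds in that model.

The second result concerns Gauss–Markov fading. There a bound independent of $L$ does hold, and we find its sharp large-array value (Theorem 2).

Sections II and III give the model and the problem. Sections IV and V treat the two channel classes. Section VI evaluates the limits numerically and Section VII concludes.

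**Notation:** Vectors are boldface, $\dagger$ is the conjugate transpose, and $(a)^+=\max(a,0)$. We write $\ln^+a=(\ln a)^+$ and $\mathbb E[X;A]=\mathbb E[X1_A]$. The unit mass at $u$ is $\delta_u$, and $\gamma$ is Euler's constant. The letter $C$ denotes absolute constants. Rates are in nats unless bits are stated.

## II. System Model

The transmitter has $L\ge2$ antennas and the receiver has one. The channel $\{\mathbf h_t\}$ is stationary, with $\mathbf h_t\sim\mathcal{CN}(\mathbf 0,\mathbf I_L)$. Its *power* $g_t=\|\mathbf h_t\|^2$ has the Gamma$(L,1)$ law. Its *shape* $\mathbf s_t=\mathbf h_t/\|\mathbf h_t\|$ is considered up to phase.

In slot $t$, a *controller* chooses $\mu_t\in\{0,1\}$. It may use all present and past powers and shapes, together with independent randomness. The beamformer is $\mathbf f_t=\mathbf s_t$ if $\mu_t=1$, and $\mathbf f_t=\mathbf f_{t-1}$ otherwise. We set $\mu_0=1$. The *alignment* after the decision is $z_t=|\mathbf s_t^\dagger\mathbf f_t|^2$. The *age* $A_t$ is the number of slots since the latest report.

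For a fixed unit vector $\mathbf f$, define

$$x(c):=\Pr(|\mathbf s_t^\dagger\mathbf f|^2<c)=1-(1-c)^{L-1},\qquad H:=\int_0^1x(c)\frac{dc}c=\sum_{j=1}^{L-1}\frac1j. \tag{1}$$

Thus $H=\mathbb E[-\ln|\mathbf s_t^\dagger\mathbf f|^2]$ is the high-SNR throughput difference between free feedback and no feedback. We often replace the alignment by its *percentile* $u_t=x(z_t)$. A report resets the percentile to $1$.

The first channel class is defined by two assumptions.

**Assumption 1.** The shapes form a Markov chain whose transition kernel is invariant under unitary rotations. This chain is independent of $\{g_t\}$.

Any pair of lines with alignment $z$ can be rotated to $\mathbf e_1$ and $\sqrt z\,\mathbf e_1+\sqrt{1-z}\,\mathbf e_2$. Let $\theta_1,\theta_2$ be the first two coordinates of the shape that follows $\mathbf e_1$. Without feedback, the next alignment is distributed as

$$|\sqrt z\,\theta_1+\sqrt{1-z}\,\theta_2|^2. \tag{2}$$

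The uncontrolled percentile is therefore a Markov chain on $[0,1]$. Denote its kernel by $K$.

**Assumption 2.** The kernel $K$ is monotone: for each $x$, the probability $K(u,[x,1])$ is nondecreasing in $u$.

We call such channels *separable Markov channels*. Assumption 1 makes explicit the isotropy and the product-form kernel used in [1], and Assumption 2 is the dominance assumption of [1]. We do not require transition densities, and $\{g_t\}$ need not be Markov.

The second class consists of the *Gauss–Markov channels*

$$\mathbf h_t=\rho\,\mathbf h_{t-1}+\sqrt{1-\rho^2}\,\mathbf w_t,\qquad 0\le\rho<1, \tag{3}$$

where the innovations $\mathbf w_t$ are i.i.d. $\mathcal{CN}(\mathbf 0,\mathbf I_L)$. For $\rho>0$ the shape moves faster when the power is small, so this class needs its own analysis.

## III. Problem Formulation

Let $P>0$ be the transmit SNR and $\alpha\ge0$ the feedback price. The net throughput of a controller over $N$ slots is

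$$J_N=\frac1N\sum_{t=0}^{N-1}\mathbb E\left[\ln(1+Pg_tz_t)-\alpha\mu_t\right].$$

Let $J^\star$ be the supremum of $\limsup_NJ_N$ over all controllers.

Under a fixed schedule, a beam of age $a$ earns $R_a=\mathbb E\ln(1+P|\mathbf s_0^\dagger\mathbf h_a|^2)$. Feedback with period $T$ therefore achieves

$$J(T)=\frac1T\Big(\sum_{a=0}^{T-1}R_a-\alpha\Big).$$

The control gain is

$$\Delta:=J^\star-J_{\rm per},\qquad J_{\rm per}:=\sup_{T\ge1}J(T).$$

The problem is to find the supremum of $\Delta$ over $P$, $\alpha$ and the channels of each class.

Periodic feedback can match any feedback rate $r\in(0,1]$. Write $1/r=T+\theta$ with $T$ an integer and $0\le\theta<1$, and time-share the periods $T$ and $T+1$. The age then has the distribution $\lambda_a=\min\{r,(1-ra)^+\}$, $a\ge0$. The resulting net throughput is a convex combination:

$$\sum_a\lambda_aR_a-\alpha r=r(1-\theta)T\,J(T)+r\theta(T+1)\,J(T+1)\le J_{\rm per}. \tag{4}$$

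## IV. Control Gain: Separable Markov Channels

Assumptions 1 and 2 hold in this section. We first compare distributions of the alignment, and then convert the comparison into throughput.

### A. Gain in Beam Alignment

The distribution function (CDF) of a law $\nu$ on $[0,1]$ is taken to be $F(x)=\nu([0,x))$. Write $\mathsf KF$ for the CDF of $\nu K$, and $U$ for the uniform law.

Call a law *convex* if its CDF is convex. Equivalently, it consists of a nondecreasing density and a possible atom at $1$. A convex CDF is continuous and satisfies $F(x)\le xF(1)\le x$.

**Lemma 1.**
1. $K$ is reversible with respect to $U$, and $\nu\mapsto\nu K$ is weakly continuous.
2. If $F\le F'$, then $\mathsf KF\le\mathsf KF'$.
3. If $F$ is convex, so is $\mathsf KF$.

*Proof:* Appendix A.

The function

$$\chi(\eta):=\eta\,(1-e^{-1/\eta}),\qquad\eta>0,$$

is increasing and concave. It enters through the following discrete form of a classical inequality for "new better than used" lifetimes [11].

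**Lemma 2.** Let $S_0=1$ and $0\le S_{a+b}\le S_aS_b$ for all $a,b\ge0$. If $\eta=r\sum_aS_a$ is finite, then $\sum_a\lambda_aS_a\ge\chi(\eta)$.

*Proof:* Appendix B.

Let $F_a^\circ$ be the CDF of $\delta_1K^a$. Under periodic feedback of rate $r$, the percentile has CDF $F_{\rm per}=\sum_a\lambda_aF_a^\circ$. The next result is the main step of the analysis.

**Proposition 1.** Fix a controller and a horizon $N$. Let $r$ be its average feedback rate and $F$ the time-averaged CDF of its percentile. There is a single $\eta\in(0,1]$ such that periodic feedback of rate $r$ satisfies

$$F_{\rm per}(x)-F(x)\le Q_\eta(x):=\min(x,\eta)-x\chi(\eta)\qquad\text{for all }x\in[0,1]. \tag{5}$$

*Proof:* Appendix C.

### B. Gain in Net Throughput

A controller can also place its well-aligned slots where the power is high. Proposition 1 does not account for this, and the next lemma limits its effect.

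**Lemma 3.** Let $g$ have the Gamma$(L,1)$ law with $L\ge2$, and let $Y=1/(1+\tau g)$ with $\tau>0$. Then $\mathbb E(Y-\mathbb EY)^+\le\mathbb EY/e$.

*Proof:* Appendix D.

Define

$$\Phi_L(\eta):=\int_0^1Q_\eta(x(c))\frac{dc}c,\qquad \Delta_L:=\max_{0<\eta\le1}\Phi_L(\eta).$$

If $c$ solves $x(c)=\eta$, integration gives

$$\Phi_L(\eta)=\sum_{j=1}^{L-1}\frac{1-(1-c)^j}{j}-\eta\ln c-H\chi(\eta). \tag{6}$$

The *refresh channel* with parameter $p\in(0,1)$ keeps its shape with probability $1-p$ in each slot, and otherwise redraws it uniformly. Its power process is independent of its shape. Its kernel $K(u,\cdot)=(1-p)\delta_u+pU$ is monotone.

**Theorem 1.** Let $L\ge2$.
1. For every separable Markov channel, every $P$ and every $\alpha$, we have $\Delta\le\Delta_L$.
2. The supremum of $\Delta$ over these channels, SNRs and prices equals $\Delta_L$. It is approached by refresh channels with $p\to0$, $P\to\infty$ and a suitable price.
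3. $\Delta_L\ge H/e$, and $\Delta_L-H/e\to0$ as $L\to\infty$.

*Proof:* Appendix E.

We make four comments on this result.

1. The proof is constructive. Given any controller, periodic feedback with the *same average rate* loses at most $\Delta_L$ in throughput. That schedule requires no knowledge of $K$.
2. In the extremal channel, a beam stays accurate for a memoryless time and then fails completely. A controller sees each failure at once, whereas a clock cannot anticipate it.
3. The optimal thresholds of [1] depend on the channel power, and this dependence disappears at high SNR. Since the supremum is approached at high SNR, adapting to the power never lifts the gain above it. This uses the fact that the constant in Lemma 3 equals the slope of $Q_1(x)=x/e$.
4. Proposition 1 also applies to outage. We have $Q_\eta(x)\le Q_\eta(\eta)=\int_0^1\eta(1-e^{-s/\eta})\,ds\le1/e$. At equal feedback rates, control therefore lowers the probability of misalignment beyond any given angle by at most $1/e$.

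## V. Control Gain: Gauss–Markov Channels

We now consider the channel (3). Put $b_a=\rho^a\sqrt L$, with $0^0=1$, and choose the phase of the beam so that $\mathbf f_t=\mathbf h_{t-A_t}/\|\mathbf h_{t-A_t}\|$. Then

$$\mathbf f_t^\dagger\mathbf h_t=b_{A_t}+d_t+n_t, \tag{7}$$

where

$$d_t=\rho^{A_t}\big(\sqrt{g_{t-A_t}}-\sqrt L\big),\qquad n_t=\mathbf f_t^\dagger\big(\mathbf h_t-\rho^{A_t}\mathbf h_{t-A_t}\big).$$

The first term of (7) depends only on the age. A controller can bias the other two by its choice of reporting times, but only to a limited extent.

**Lemma 4.** For every controller and every $t$,
$$\mathbb E|n_t|^2\le1,\qquad \mathbb E\frac{|d_t|}{1+b_{A_t}}\le CL^{-1/4}.$$

*Proof:* Appendix F.

The remaining source of gain is the fluctuation of the rate under Rician fading. For $w\sim\mathcal{CN}(0,1)$ and $c,\sigma\ge0$, let

$$X=\ln(1+P|c+\sigma w|^2),\qquad\Psi(c,\sigma)=\mathbb EX.$$

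With $\mathcal E$ a unit exponential variable, define

$$\Delta_{\rm G}:=\mathbb E(\ln\mathcal E+\gamma)^+=\int_{e^{-\gamma}}^\infty\frac{e^{-v}}v\,dv\approx0.4915\text{ nat}\approx0.709\text{ bit}.$$

**Lemma 5.** For every $P>0$:
1. $\Psi$ is nondecreasing in $\sigma$, and $0\le\partial\Psi/\partial c\le\min(2/c,\,2/\sigma)$.
2. $\mathbb E|X-\Psi|\le4\sigma/c$ for $c>0$.
3. $\mathbb E(X-\Psi)^+\le\Delta_{\rm G}$ and $\operatorname{Var}X\le\pi^2/6$.

*Proof:* Appendix G.

**Theorem 2.** Consider the Gauss–Markov channels (3).
1. For all $L\ge2$, $\rho$, $P$ and $\alpha$, we have $\Delta\le\Delta_{\rm G}+CL^{-1/4}$.
2. $\displaystyle\lim_{L\to\infty}\ \sup_{\rho,P,\alpha}\Delta=\Delta_{\rm G}$, and the limit is approached with $\rho=0$.
3. For each $\rho_0\in(0,1)$, $\displaystyle\lim_{L\to\infty}\ \sup_{\rho\ge\rho_0,\,P,\,\alpha}\Delta=0$.

*Proof:* Appendix H.

Part 3 has a simple explanation. With a large array and a correlated channel, a fresh beam decays almost deterministically for a number of coherence times of order $\ln L$. A clock then knows nearly as much as the receiver does.

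## VI. Numerical Results

The table below was obtained by maximizing (6) numerically. Rates are in bit/s/Hz.

| $L$ | 2 | 3 | 4 | 8 | 64 |
|---|---|---|---|---|---|
| Value of free feedback, $H$ | 1.44 | 2.16 | 2.64 | 3.74 | 6.82 |
| Largest control gain, $\Delta_L$ | 0.61 | 0.83 | 0.99 | 1.38 | 2.51 |
| Ratio $\Delta_L/H$ | 0.42 | 0.38 | 0.37 | 0.37 | 0.37 |
| Maximizing $\eta$ | 0.62 | 0.85 | 0.93 | 0.99 | 1.00 |

The ratio is close to $1/e$ from $L=4$ onward.

For $L=3$, the simulations in [1] gave 0.5 bit/s/Hz, or 24% of the value of free feedback. They use Clarke's correlation, which belongs to neither of our classes, so the comparison is only indicative. Their gain is about 60% of the most that any separable Markov channel allows.

## VII. Conclusion

For unquantized error-free feedback, we have found the largest possible gain of event-driven over periodic reporting on separable Markov channels. It grows as $e^{-1}\log_2L$ bit/s/Hz and is approached when beams fail abruptly. On Gauss–Markov channels the largest gain tends to about 0.709 bit/s/Hz, and the gain vanishes for large arrays at any fixed positive correlation.

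Three questions remain open. Theorem 2 does not give the exact supremum at finite $L$. Non-Markov fading, including Clarke's model, is not covered. Finally, a quantized report does not reset the percentile to $1$, and the proof of Proposition 1 depends on that reset.

## Appendix

### A. Proof of Lemma 1

The law of the pair of lines $(\mathbf s_0,\mathbf s_1)$ is unitarily invariant, so it is determined by the law of $|\mathbf s_0^\dagger\mathbf s_1|$. The pair is therefore exchangeable. So are its two percentiles with respect to a fixed beam, and each of them is uniform. This proves reversibility. Weak continuity holds because (2) is continuous in $z$.

Part 2 holds because $K(u,[0,x))$ is nonincreasing in $u$.

For part 3, suppose first that $\nu$ has a nondecreasing density $q$. By reversibility, $\nu K$ has density $u\mapsto\int q(v)K(u,dv)$, which is nondecreasing by Assumption 2. Next, $\delta_1$ is the weak limit of the uniform laws on $[1-\varepsilon,1]$, and weak limits of convex laws are convex. Hence $\delta_1K$ is convex. Every convex law is a mixture of these two cases. ∎

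### B. Proof of Lemma 2

Let $I_a=\sum_{j\ge a}S_j$ and $I=I_0=\eta/r\ge1$. Submultiplicativity gives $I_a\le S_aI$. Hence $I_{a+1}=I_a-S_a\le(1-1/I)I_a$. With $1/r=T+\theta$,

$$\eta-\sum_a\lambda_aS_a=r(I_T-\theta S_T)\le rI_T(1-\theta/I)\le rI\,e^{-(T+\theta)/I}=\eta e^{-1/\eta}.\qquad∎$$

### C. Proof of Proposition 1

*Step 1: A constraint satisfied by every controller.* Let $F_t$ be the CDF of $u_t$. For $t\ge1$, the percentile before the decision has CDF $\mathsf KF_{t-1}$. It is either kept or moved to $1$, so

$$\mathsf KF_{t-1}-\Pr(\mu_t=1)\le F_t\le\mathsf KF_{t-1}. \tag{8}$$

Also $F_0=0\ge\mathsf KF_{N-1}-\Pr(\mu_0=1)$. Averaging these $N$ lower bounds gives

$$F\ge(\mathsf KF-r)^+,\qquad r\ge1/N.$$

*Step 2: The smallest solution.* Put $F^{(0)}=0$ and $F^{(j+1)}=(\mathsf KF^{(j)}-r)^+$. By Lemma 1, these are convex CDFs that increase with $j$ and stay below $F$. Their limit $F^\ast\le F$ is the CDF of a convex law $\nu^\ast$. Weak continuity gives

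$$F^\ast=(\mathsf KF^\ast-r)^+ \tag{9}$$

on $[0,1)$, and continuity extends this to $x=1$. It suffices to prove (5) with $F^\ast$ in place of $F$.

Let $y=\max\{x:F^\ast(x)=0\}$. Since $\mathsf KF^\ast(x)\le x$, we have $y\ge r>0$.

Suppose that $y=1$. Then $\nu^\ast=\delta_1$, and (9) gives $K(1,[0,1))\le r$. Thus $F_a^\circ(1)\le1-(1-r)^a$, and convexity gives $F_a^\circ(x)\le x[1-(1-r)^a]$. Lemma 2 with $S_a=(1-r)^a$ yields (5) with $\eta=1$.

Assume from now on that $y<1$. By (9) and continuity,

$$\mathsf KF^\ast=F^\ast+r\quad\text{on }[y,1]. \tag{10}$$

*Step 3: Mixing below the threshold.* Let $B=[0,y)$ and let $U_B$ be the uniform law on $B$. Define a kernel by $M(u,\cdot)=U_B$ for $u\in B$ and $M(u,\cdot)=\delta_u$ otherwise. This kernel is monotone and reversible with respect to $U$. It replaces a CDF on $[0,y]$ by its chord, so it raises convex CDFs and keeps them convex.

Consequently $\tilde K=MKM$ is monotone and reversible, and it preserves convexity. By induction and Lemma 1,

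$$F_a^\circ(x)\le\delta_1\tilde K^a([0,x)). \tag{11}$$

Since $\nu^\ast(B)=0$, equation (10) gives

$$\nu^\ast\tilde K=\nu^\ast+r(U_B-\delta_1). \tag{12}$$

*Step 4: Two decompositions with the same uniform part.* Define

$$S_a=1-\tilde K^a(1,B)/y,$$

so that $S_0=1$. The law $\delta_1\tilde K^a$ is convex and has constant density $1-S_a$ on $B$. Therefore

$$\delta_1\tilde K^a=(1-S_a)U+\omega_a, \tag{13}$$

where $\omega_a$ is a nonnegative measure of mass $S_a$ with $\omega_a(B)=0$.

By reversibility, $U_B\tilde K^a$ has density $u\mapsto\tilde K^a(u,B)/y$. This function is nonincreasing, is constant on $B$, and equals $1-S_a$ at $u=1$. Therefore

$$U_B\tilde K^a=(1-S_a)U+\zeta_a, \tag{14}$$

where $\zeta_a$ has mass $S_a$. Its density is nonnegative, nonincreasing and constant on $B$.

Apply $\tilde K^b$ to (13) and evaluate on $B$. Since $\tilde K^b(u,B)\ge(1-S_b)y$ for all $u$, we obtain

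$$1-S_{a+b}\ge(1-S_a)+S_a(1-S_b).$$

That is, $S_{a+b}\le S_aS_b$.

*Step 5: Cancellation.* Iterating (12) and using (13) and (14) gives

$$\nu^\ast\tilde K^n=\nu^\ast+r\sum_{a<n}\zeta_a-r\sum_{a<n}\omega_a. \tag{15}$$

The left side is a convex law, so it gives $B$ mass at most $y$. On the right side only the $\zeta_a$ charge $B$. Hence the density of $r\sum_{a<n}\zeta_a$ is at most $1$ on $B$. Being nonincreasing, it is at most $1$ everywhere. It follows that

$$\eta:=r\sum_{a\ge0}S_a\le1,\qquad r\sum_{a\ge0}\zeta_a([0,x))\le\min(x,\eta).$$

In particular $S_n\to0$.

For $n\ge1$, the CDF of $\nu^\ast\tilde K^n$ is convex and is linear on $[0,y]$ with slope at least $1-S_n$. It is therefore at least $(1-S_n)x$. Letting $n\to\infty$ in (15) yields

$$F^\ast(x)\ge x-\min(x,\eta)+r\sum_a\omega_a([0,x)).$$

On the other hand, (11), (13), Lemma 2 and $\lambda_a\le r$ give

$$F_{\rm per}(x)\le x-x\chi(\eta)+r\sum_a\omega_a([0,x)).$$

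Subtracting the two inequalities proves (5). ∎

### D. Proof of Lemma 3

Let $m=L-1$ and $\bar Y=\mathbb EY$. Both $Y/\bar Y$ and $m/g$ have mean $1$, and the ratio of the first to the second increases with $g$. So $Y/\bar Y-m/g$ has mean zero and changes sign once, from negative to positive. Its integral over any set $\{g<g_1\}$ is thus nonpositive. The set $\{Y>\bar Y\}$ has this form. Hence

$$\mathbb E\Big(\frac Y{\bar Y}-1\Big)^+\le\mathbb E\Big(\frac mg-1\Big)^+=\int_0^m\frac{d}{dg}\Big(\frac{g^me^{-g}}{m!}\Big)dg=\frac{m^me^{-m}}{m!}.$$

The last expression equals $1/e$ at $m=1$. It decreases with $m$, because consecutive terms have ratio $(1+1/m)^m/e<1$. ∎

### E. Proof of Theorem 1

Let $Y_c(g)=1/(1+Pgc)$ and $\bar Y_c=\mathbb EY_c(g_0)$. The rate lost to misalignment is

$$\ln(1+Pg)-\ln(1+Pgz)=\int_0^11\{z<c\}\,(1-Y_c(g))\frac{dc}c. \tag{16}$$

*Part 1.* Fix a controller and $N$. Let $r,F,\eta$ be as in Proposition 1, and let $\tau$ be an independent uniform index in $\{0,\dots,N-1\}$.

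By Assumption 1, (8) also holds conditionally on the whole power sequence. Since $UK=U$, induction gives

$$q_c:=\Pr(z_\tau<c\mid g_\tau)\le x(c).$$

Moreover $\mathbb Eq_c=F(x(c))$, and $g_\tau$ has the Gamma$(L,1)$ law. Under periodic feedback, alignment and power are independent. Thus (4) and (16) give

$$J_N-J_{\rm per}\le\int_0^1\Big\{(1-\bar Y_c)(F_{\rm per}-F)(x(c))+\mathbb E\big[(Y_c(g_\tau)-\bar Y_c)\,q_c\big]\Big\}\frac{dc}c.$$

By Lemma 3, the expectation is at most $\bar Y_c\,x(c)/e=\bar Y_c\,Q_1(x(c))$. Together with (5), this gives

$$J_N-J_{\rm per}\le\int_0^1\Big\{Q_\eta(x(c))-\bar Y_c\,(Q_\eta-Q_1)(x(c))\Big\}\frac{dc}c. \tag{17}$$

The function $Q_\eta-Q_1$ is concave and vanishes at $0$. So there is $c_0\in[0,1]$ such that $(Q_\eta-Q_1)(x(c))$ is nonnegative for $c\le c_0$ and negative for $c>c_0$. Since $\bar Y_c$ decreases with $c$, replacing $\bar Y_c$ by $\bar Y_{c_0}$ can only increase the right side of (17). Hence

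$$J_N-J_{\rm per}\le(1-\bar Y_{c_0})\Phi_L(\eta)+\bar Y_{c_0}\Phi_L(1)\le\Delta_L.$$

*Part 2.* Fix $\eta\in(0,1)$. Take the refresh channel and the price $\alpha=H\chi'(\eta)/p$.

Consider the controller that reports whenever the percentile is below $\eta$. Its long-run feedback rate is $p\eta$, and its limiting CDF is $(x-\eta)^+$. By (16),

$$J^\star\ge R_0-H+\int_0^1\min(x(c),\eta)\frac{dc}c-H\eta\chi'(\eta). \tag{18}$$

Let $H_P=\int_0^1(1-\bar Y_c)\,x(c)\,dc/c$, which increases to $H$ as $P\to\infty$. For this channel, $R_a=R_0-H_P+(1-p)^aH_P$. Put $p'=-\ln(1-p)$ and $v=1/(p'T)$. Using the concavity of $\chi$ in the second step,

$$J(T)\le R_0-H_P+\frac{p'}pH\big[\chi(v)-v\chi'(\eta)\big]\le R_0-H_P+\frac{p'}pH\big[\chi(\eta)-\eta\chi'(\eta)\big].$$

This bound does not depend on $T$. Subtract it from (18), and let $p\to0$ and $P\to\infty$. The result is $\liminf\Delta\ge\Phi_L(\eta)$. As $\Phi_L$ is continuous, the supremum of $\Delta$ is at least $\Delta_L$.

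*Part 3.* We have $\Phi_L(1)=H/e$ and

$$\Phi_L(\eta)-\Phi_L(1)=H[\chi(1)-\chi(\eta)]-\int_0^1(x(c)-\eta)^+\frac{dc}c.$$

Concavity gives $\chi(\eta)\ge\eta\chi(1)$. With $m=L-1$, we also have $x(c)\ge1-e^{-m^{1/4}}$ for $c\ge m^{-3/4}$. Therefore

$$\Phi_L(\eta)-\Phi_L(1)\le(1-\eta)\Big[(1-e^{-1})H-\tfrac34\ln m\Big]+\tfrac34e^{-m^{1/4}}\ln m.$$

The bracket is negative for large $m$, since $1-e^{-1}<3/4$. The last term tends to zero. ∎

### F. Proof of Lemma 4

If $\mu_t=1$, then $n_t=0$. Otherwise $n_t=\rho n_{t-1}+\sqrt{1-\rho^2}\,\mathbf f_{t-1}^\dagger\mathbf w_t$. In both cases $|n_t|$ is at most the modulus of the latter expression. Hence $\mathbb E|n_t|^2\le\rho^2\mathbb E|n_{t-1}|^2+1-\rho^2$, and the first claim follows by induction.

Next, $|\sqrt g-\sqrt L|\le|g-L|/\sqrt L$ and $1+b\ge\sqrt b$. These give

$$\frac{|d_t|}{1+b_{A_t}}\le L^{-3/4}\max_{0\le a\le t}\rho^{a/2}|g_{t-a}-L|. \tag{19}$$

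Let $\ell$ be the least positive integer with $\rho^{2\ell}\le1/2$. For any $s$, the sequence $\rho^{-2i}(g_{s+i}-L)$, $0\le i<\ell$, is a martingale, and $1\le\rho^{-2i}<2$. Since $\operatorname{Var}g_s=L$, Doob's $L^2$ inequality gives

$$\mathbb E\max_{0\le i<\ell}|g_{s+i}-L|\le4\sqrt L.$$

For $j\ell\le a<(j+1)\ell$ we have $\rho^{a/2}\le2^{-j/4}$. Summing over $j$ shows that the maximum in (19) has mean at most $C\sqrt L$. ∎

### G. Proof of Lemma 5

*Part 1.* Let $w',w''$ be further independent $\mathcal{CN}(0,1)$ variables, and put $\Xi=w'/(\sqrt P\,w'')$. For $v\in\mathbb C$, the variable $\sqrt P\,vw''+w'$ is Gaussian with variance $1+P|v|^2$. Hence

$$\ln(1+P|v|^2)=\ln P+\mathbb E\ln|v+\Xi|^2.$$

The average of $\ln|a+be^{i\theta}|$ over $\theta$ is $\ln\max(|a|,|b|)$. By circular symmetry,

$$\Psi(c,\sigma)-\ln P=2\,\mathbb E\ln\max(\sigma|w|,|c+\Xi|)=2\,\mathbb E\ln\max(c,|\sigma w+\Xi|).$$

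The first form is nondecreasing in $\sigma$. The second gives

$$\frac{\partial\Psi}{\partial c}=\frac2c\Pr(|\sigma w+\Xi|<c).$$

For $\sigma>0$ the density of $\sigma w+\Xi$ is at most $1/(\pi\sigma^2)$. The probability is then at most $\min(1,c^2/\sigma^2)\le\min(1,c/\sigma)$.

*Part 2.* By part 1, $X-\Psi(c,\sigma)\le X-\Psi(c,0)\le2\sigma|w|/c$. Now use $\mathbb E|X-\Psi|=2\,\mathbb E(X-\Psi)^+$ and $\mathbb E|w|\le1$.

*Part 3.* We may assume $\sigma>0$. The density of $\xi=|c+\sigma w|^2$ is proportional to $e^{-\xi/\sigma^2}I_0(2c\sqrt\xi/\sigma^2)$. It is log-concave, because $I_0(\sqrt v)=\prod_i(1+v/j_i^2)$, where the $j_i$ are the positive zeros of the Bessel function of order zero.

The survival function of $\xi$ is therefore log-concave. Its negative logarithm $\Theta$ is convex, with $\Theta(0)=0$. The variable $\mathcal E=\Theta(\xi)$ is unit exponential, and

$$\ln\mathcal E-X=\ln\frac{\Theta(\xi)}\xi+\ln\frac\xi{1+P\xi}$$

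is nondecreasing in $\xi$. So are $X$ and $1\{X>\Psi\}$. Nondecreasing functions of one variable have nonnegative covariance, and $\mathbb E\ln\mathcal E=-\gamma$. Hence

$$\mathbb E(X-\Psi)^+=\operatorname{Cov}(X,1\{X>\Psi\})\le\operatorname{Cov}(\ln\mathcal E,1\{X>\Psi\})\le\Delta_{\rm G}.$$

For the same reason, $\operatorname{Var}X\le\operatorname{Var}\ln\mathcal E=\pi^2/6$. ∎

### H. Proof of Theorem 2

Fix a controller and a horizon $N$. Cut the horizon at the reporting times. A piece of length $T$ contributes $TJ(T)\le TJ_{\rm per}$ to $\sum_t(R_{A_t}-\alpha\mu_t)$. Consequently

$$J_N-J_{\rm per}\le\frac1N\sum_{t<N}\mathbb ED_t,\qquad D_t:=\ln(1+P|\mathbf f_t^\dagger\mathbf h_t|^2)-R_{A_t}. \tag{20}$$

Let $\sigma_a^2=1-\rho^{2a}$, so that $R_a=\mathbb E\Psi(\rho^a\sqrt{g_0},\sigma_a)$. Lemma 5(1) gives

$$R_a\ge\Psi(b_a,\sigma)-\kappa\quad\text{for }0\le\sigma\le\sigma_a,\qquad\kappa:=\mathbb E\ln^+(L/g_0). \tag{21}$$

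By Jensen's inequality,

$$\kappa=\mathbb E\ln^+\frac{g_0}L+\mathbb E\ln\frac L{g_0}\le\frac{\mathbb E|g_0-L|}L+\ln\frac L{L-1}\le CL^{-1/2}.$$

Choose $\varepsilon\in[1/L,1/2]$, and let $k$ be the least positive integer with $\rho^{2k}\le\varepsilon$. We bound $D_t$ in two cases.

On $\{A_t<k\}$ we have $b_{A_t}\ge\sqrt{\varepsilon L}\ge1$. By (7), Lemma 5(1) and (21) with $\sigma=0$,

$$D_t\le\frac{2(|d_t|+|n_t|)}{b_{A_t}}+\kappa\le\frac{4|d_t|}{1+b_{A_t}}+\frac{2|n_t|}{\sqrt{\varepsilon L}}+\kappa. \tag{22}$$

For the other case, set $Z_t=0$ when $t<k$. For $t\ge k$ define

$$c_t=\rho^k|\mathbf f_{t-k}^\dagger\mathbf h_{t-k}|,\qquad Z_t=\ln(1+P|\mathbf f_{t-k}^\dagger\mathbf h_t|^2)-\Psi(c_t,\sigma_k).$$

Given the history through slot $t-k$, the variable $Z_t$ has the law of $X-\Psi$ with parameters $(c_t,\sigma_k)$. Since $\sigma_k^2\ge1/2$, Lemma 5(1) gives $\partial\Psi(c,\sigma_k)/\partial c\le5/(1+c)$.

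On $\{A_t\ge k\}$ we have $\mathbf f_t=\mathbf f_{t-k}$ and $b_{A_t}=\rho^kb_{A_{t-k}}$. Using (7) at time $t-k$ and (21) with $\sigma=\sigma_k$,

$$D_t\le Z_t+\frac{5\rho^k(|d_{t-k}|+|n_{t-k}|)}{1+\rho^kb_{A_{t-k}}}+\kappa\le Z_t+\frac{5|d_{t-k}|}{1+b_{A_{t-k}}}+5\sqrt\varepsilon\,|n_{t-k}|+\kappa. \tag{23}$$

Combining (22), (23) and Lemma 4 yields

$$\mathbb ED_t\le\mathbb E[Z_t;A_t\ge k]+C\big(\sqrt\varepsilon+(\varepsilon L)^{-1/2}+L^{-1/4}\big). \tag{24}$$

*Part 1.* By Lemma 5(3), $\mathbb E[Z_t;A_t\ge k]\le\mathbb EZ_t^+\le\Delta_{\rm G}$. Take $\varepsilon=\min(1/2,L^{-1/2})$ in (24) and substitute in (20).

*Part 2.* The upper bound follows from part 1. For the lower bound, take $\rho=0$ and $\alpha=H$. With $H_P$ as in Appendix E, $R_a=R_0-H_P$ for all $a\ge1$. Hence $J_{\rm per}\le R_0-H_P$.

In each slot $t\ge1$, the alignment $z$ before the decision has CDF (1). Report exactly when $-\ln z>H$. By (16),

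$$J^\star\ge R_0-\mathbb E\min(-\ln z,H)=R_0-H+\int_0^{e^{-H}}x(c)\frac{dc}c.$$

Letting $P\to\infty$ shows that the supremum of $\Delta$ is at least the last integral. Substitute $c=v/(L-1)$ and note that $(L-1)e^{-H}\to e^{-\gamma}$. By bounded convergence, the integral tends to

$$\int_0^{e^{-\gamma}}\frac{1-e^{-v}}v\,dv=\mathbb E(-\ln\mathcal E-\gamma)^+=\Delta_{\rm G}.$$

The last equality holds because $\ln\mathcal E+\gamma$ has mean zero.

*Part 3.* Fix $\varepsilon\in(0,1/2]$, and let $L\ge1/\varepsilon$ and $\rho\ge\rho_0$. Let $a_0$ be the least integer with $\rho^{2a_0}\le L^{-1/2}$. For $t\ge k$ we have $\mathbb EZ_t=0$, so

$$\mathbb E[Z_t;A_t\ge k]=-\mathbb E[Z_t;A_t<k]\le\mathbb E[|Z_t|;A_{t-k}<a_0]+\mathbb E[|Z_t|;A_{t-k}\ge a_0,\,A_t<k]. \tag{25}$$

Consider the first term. On $\{A_{t-k}<a_0\}$ we have $b_{A_{t-k}}\ge L^{1/4}$. By Lemma 4 and Markov's inequality, the part of this event on which $|d_{t-k}|+|n_{t-k}|>b_{A_{t-k}}/2$ has probability at most $CL^{-1/4}$. On the rest of it,

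$$c_t\ge\tfrac12\rho^kL^{1/4}\ge\tfrac12\rho_0\sqrt\varepsilon\,L^{1/4}.$$

Both parts are determined by the history through slot $t-k$. Applying Lemma 5(3) on the first and Lemma 5(2) on the second bounds the first term of (25) by $CL^{-1/4}/(\rho_0\sqrt\varepsilon)$.

The event in the second term requires $t-k$ to be among the last $k$ slots of a completed reporting interval longer than $a_0$. The horizon contains at most $N/a_0$ such intervals. The time-averaged probability of the event is therefore at most

$$\frac k{a_0}\le\frac{2\ln\big(1/(\rho_0^2\varepsilon)\big)}{\ln L}.$$

By the Cauchy–Schwarz inequality and Lemma 5(3), the time average of the second term is at most $\pi\sqrt{k/(6a_0)}$.

Both bounds tend to zero as $L\to\infty$, uniformly in the controller, $N$, $\rho\ge\rho_0$, $P$ and $\alpha$. Thus (20) and (24) give

$$\limsup_{L\to\infty}\ \sup_{\rho\ge\rho_0,\,P,\,\alpha}\Delta\le C\sqrt\varepsilon.$$

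Since $\varepsilon$ is arbitrary and $\Delta\ge0$, the claim follows. ∎
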